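# Score-Based Generative Models Learn Log-Concave Distributions from Subexponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for score-based generative models (SGMs) usually take an accurate score as given. We determine how much data is needed when the score must be learned, for smooth strongly log-concave distributions on $\mathbb R^d$ with bounded condition number. Up to logarithmic factors in the exponent, the minimax sample complexity at accuracy $\epsilon$ is $\exp((d/\epsilon^2)^{1/3})$ in the 2-Wasserstein distance and $\exp((d/\epsilon^2)^{1/2})$ in total variation. Both are attained, in time polynomial in the sample size, by an SGM whose score is fitted by polynomial least squares. We then drop smoothness and strong convexity. Every log-concave distribution with covariance at most the identity can be learned to Wasserstein accuracy $\epsilon$ from $\exp(\widetilde{\mathcal O}(d^{5/6}\epsilon^{-2/3}))$ samples, although learning this class in total variation requires exponentially many.

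## 1. Introduction

A score-based generative model turns samples from an unknown distribution $p_0$ on $\mathbb R^d$ into a procedure for drawing new ones (Ho et al., 2020; Song et al., 2021). The data are corrupted by a forward process

$$d\mathbf x_t=-f(t)\mathbf x_t\,dt+g(t)\,d\mathbf B_t,\qquad \mathbf x_0\sim p_0. \tag{1.1}$$

The score $\nabla\log p_t$ of the law of $\mathbf x_t$ is estimated by regression, and the estimate drives a discretization of the reverse process.

Gao, Nguyen and Zhu (2023) studied the second stage when $-\log p_0$ is smooth and strongly convex. For many choices of $f$ and $g$, they showed that $\widetilde{\mathcal O}(d/\epsilon^2)$ steps give error $\epsilon$ in the 2-Wasserstein distance $\mathcal W_2$, provided the score is accurate to order about $\epsilon$. They asked for an end-to-end theory that includes the cost of learning the score, and for guarantees without strong log-concavity.

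The sampling stage is now well understood. The first question is more basic: how many observations does any method need in order to learn a distribution in this class? Classical nonparametric rates have the form $n^{-c/d}$, so they give nothing until $n$ is exponential in $d$. We show that far fewer observations suffice, and we identify the exponents.

**Our Contributions.**

- For the class of Gao, Nguyen and Zhu with bounded condition number, the logarithm of the sample complexity is $\widetilde\Theta((d/\epsilon^2)^{1/3})$ in $\mathcal W_2$ and $\widetilde\Theta((d/\epsilon^2)^{1/2})$ in total variation (Theorem 1). The upper bounds are achieved by an explicit SGM, with no assumption on score accuracy. The lower bounds hold for every estimator.
- All log-concave distributions, including uniform distributions on convex bodies, can be learned to constant $\mathcal W_2$ error from $\exp(\widetilde{\mathcal O}(d^{5/6}))$ samples (Theorem 2). In this normalization the trivial error is $\sqrt d$.
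- The main tool is an approximation theorem (Proposition 3). At noise variance $v\le1$, the score of any 1-strongly log-concave distribution is approximated to inverse-polynomial accuracy by a polynomial of degree $\mathcal O(v^{-1}\log^2(d/v))$.

### 1.1 Related Work

**Sampling with a given score.** Chen et al. (2023) and Benton et al. (2024) proved convergence for general data. Arsenyan et al. (2025) obtained the rate $\sqrt d/\epsilon$ in $\mathcal W_2$ under log-concavity-type conditions. Xun and Price (2026) and Chen et al. (2026) settled the number of score queries for general data. These works assume an accurate score estimate.

**Statistical guarantees.** Minimax rates in fixed dimension are known for smooth densities (Niles-Weed and Berthet, 2022), for diffusion models (Oko et al., 2023) and for log-concave densities (Kim and Samworth, 2016; Kur et al., 2019). Kur et al. also show that fixed accuracy in total variation requires exponentially many samples, even for uniform distributions on convex sets.

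Polynomial score approximation was used to learn Gaussian mixtures by Gatmiry et al. (2024) and Chen, Kontonis and Shah (2024). The exponent $\sqrt d$ appears in learning convex sets under a Gaussian (Klivans et al., 2008) and in truncated Gaussian estimation (Kontonis et al., 2019). In those two problems the data have bounded density with respect to a Gaussian, whereas ours can be nearly singular to every Gaussian. To our knowledge, no subexponential bound at constant accuracy was known for either of our classes.

**Techniques.** The monotonicity formula behind Lemma 9 is due to Klartag and Putterman (2023). The preprint arXiv:2612.27425 also considers heat flow and moments, in separating the learning of a law from the learning of its score. It reports that Bizeul and Klartag have announced the Gaussian rate of polynomial approximation for strongly log-concave laws. We have seen only parts of that preprint, and we claim no priority for Lemma 9(a), which implies that rate.

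Lemma 8 is a known argument with Appell polynomials; see OpenAI (2026) and the references there. The half-denoising step comes from Hyvärinen (2024) and Beyler and Bach (2025). Comparing log-concave and Gaussian vectors through stochastic localization (Eldan, 2013) goes back to Eldan and Lehec (2014).

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\xi\|_{L_2}=(\mathbb E|\xi|^2)^{1/2}$. The vector $Z$ is standard Gaussian. The space $\mathcal P_k$ consists of the polynomials of total degree at most $k$, and $\dim\mathcal P_k\le(d+1)^k$. The letters $c,C$ denote positive absolute constants. Throughout, $d$ exceeds a sufficiently large absolute constant.

## 2. Preliminaries on SDE-Based Diffusion Models

**Forward process and denoiser.** Let $X\sim p_0$ and $Y_v=X+B_v$, where $B$ is an independent Brownian motion. Write $q_v=e^{-U_v}$ for the density of $Y_v$. The solution of (1.1) has the law of $a_tY_{v(t)}$, where $a_t=\exp(-\int_0^tf)$ and $v(t)=\int_0^tg(s)^2a_s^{-2}ds$. We may therefore work with the noise variance $v$, whatever $f$ and $g$ are.

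The denoiser $m_v(y)=\mathbb E[X\mid Y_v=y]$ is equivalent to the score, by Tweedie's formulas:

$$m_v(y)=y-v\nabla U_v(y),\qquad \nabla m_v(y)=v^{-1}\operatorname{Cov}(X\mid Y_v=y).$$

An $\alpha$-strongly log-concave law satisfies the Poincaré inequality $\operatorname{Var}F\le\alpha^{-1}\mathbb E|\nabla F|^2$. If $p_0$ is $\alpha$-strongly log-concave, with $\alpha\ge0$, then the law of $X$ given $Y_v$ is $(\alpha+1/v)$-strongly log-concave. Hence

$$\frac{\alpha}{1+\alpha v}I\preceq\nabla^2U_v\preceq\frac1vI. \tag{2.1}$$

In particular, the Fisher information $J(u)=\mathbb E|\nabla U_u(Y_u)|^2=\mathbb E\operatorname{tr}\nabla^2U_u(Y_u)$ is at most $d/u$.

The probability flow $\dot y_u=\frac12\nabla U_u(y_u)$, started from $y_v\sim q_v$, has $y_u\sim q_u$ for $0<u\le v$. It satisfies

$$\|y_u-y_{u'}\|_{L_2}\le\frac12\int_u^{u'}\sqrt{J(s)}\,ds\le\sqrt{vd},\qquad 0<u\le u'\le v. \tag{2.2}$$

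It therefore has an $L_2$ limit $y_0\sim p_0$.

**Score matching.** The model has two parameters, a stopping level $v\in[d^{-3},1]$ and a degree $k$. Put

$$R=3\sqrt d,\qquad K=d^{30},\qquad \eta=\frac1{Kv},\qquad v_i=\frac1{i\eta}\quad(1\le i\le K),$$

so that $v_K=v$. We do not optimize $K$, which will be negligible compared with the sample size.

Let $[\cdot]_R$ clip each coordinate to $[-R,R]$. Given data $X_1,\dots,X_n$ and independent standard Gaussians $Z_{ij}$, set

$$\hat m_i=[\hat P_i]_R,\qquad \hat P_i\in\operatorname*{argmin}_{P\in(\mathcal P_k)^d}\ \sum_{j=1}^n\big|P(X_j+\sqrt{v_i}Z_{ij})-[X_j]_R\big|^2. \tag{2.3}$$

This is denoising score matching over a linear space.

**Discretization and algorithm.** We discretize the reverse process in the variable $Y_u/u$, with time $1/u$. With independent standard Gaussians $\xi_i$, let

$$\theta_1=\sqrt\eta\,\xi_0,\qquad \theta_{i+1}=\theta_i+\eta\,\hat m_i(v_i\theta_i)+\sqrt\eta\,\xi_i\quad(1\le i<K),\qquad \hat Y=v\theta_K. \tag{2.4}$$

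Let $\hat q$ be the law of $\hat Y$ given the fitted denoisers. The output is $\hat Y$ or one of

$$\hat X^{\rm W}=\tfrac12\big(\hat Y+\hat m_K(\hat Y)\big),\qquad \hat X^{\rm TV}=\hat m_K(\hat Y)+\sqrt v\,\xi_K. \tag{2.5}$$

## 3. Main Results

### 3.1 Assumptions

We consider two classes of data distributions.

**Assumption 1** (the class $\mathcal S_{d,\kappa}$). $p_0\propto e^{-V}$, where $V\in C^2(\mathbb R^d)$, $I\preceq\nabla^2V\preceq\kappa I$ and $\nabla V(0)=0$.

This is the setting of Gao, Nguyen and Zhu after a translation and a rescaling. Integration by parts and Gaussian concentration give

$$\mathbb E|X|^2\le d,\qquad \mathbb P(|X|>\sqrt d+r)\le e^{-r^2/2}. \tag{3.1}$$

**Assumption 2** (the class $\mathcal C_d$). $p_0$ is a log-concave density whose covariance is at most $I$.

The class $\mathcal C_d$ contains $\mathcal S_{d,\kappa}$ for every $\kappa$.

For a class $\mathcal F$ and a metric $\mathsf D$, let $n_{\mathsf D}(\mathcal F,\epsilon)$ be the least $n$ for which some possibly randomized estimator $\hat p$, based on $n$ independent samples, satisfies $\sup_{p_0\in\mathcal F}\mathbb E\,\mathsf D(\hat p,p_0)\le\epsilon$. For a generative model, $\hat p$ is the law of the output after training.

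### 3.2 Main Result

**Theorem 1.** *Let $2\le\kappa\le d$.*

*(i) If $1/d\le\epsilon\le\sqrt d/\log^3d$, then*

$$c\Big(\frac{\sqrt d}{\epsilon\log d}\Big)^{2/3}\le\log n_{\mathcal W_2}(\mathcal S_{d,\kappa},\epsilon)\le C\Big(\frac{\kappa\sqrt d}{\epsilon}\Big)^{2/3}\log^3d.$$

*(ii) If $d^{-1/2}\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is an absolute constant, then*

$$c\,\frac{\sqrt d}{\epsilon\log d}\le\log n_{\rm TV}(\mathcal S_{d,\kappa},\epsilon)\le C\,\frac{\kappa\sqrt d}{\epsilon}\log^3d.$$

*The upper bounds are attained by $\hat X^{\rm W}$ and $\hat X^{\rm TV}$ respectively, with a number of arithmetic operations polynomial in the sample size. In (ii) the model also satisfies $\mathbb E\,\mathrm{KL}(p_0\|\hat p)\le\epsilon^2$.*

**Theorem 2.** *If $1/d\le\epsilon\le\sqrt d$, then*

$$\log n_{\mathcal W_2}(\mathcal C_d,\epsilon)\le C\,d^{5/6}\epsilon^{-2/3}\log^3d.$$

*The bound is attained by $\hat Y$ after the data are whitened and outliers are discarded, again in time polynomial in the sample size.*

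Both theorems rest on the following result, which needs no smoothness of $p_0$.

**Proposition 3.** *Let $v>0$ and let $\ell\ge1$ be an integer. Suppose that one of the following holds:*

*(a) $p_0$ is 1-strongly log-concave and $k\ge12\ell^2(1+1/v)$;*

*(b) $p_0$ is log-concave and supported in a ball of radius $R$, and $k\ge C\ell(\ell+\sqrt d+R/\sqrt v)$.*

*Then some $P\in(\mathcal P_k)^d$ satisfies*

$$\mathbb E|m_v(Y_v)-P(Y_v)|^2\le4^{1-\ell}\big(vd+\mathbb E|X|^2\big).$$

### 3.3 Examples

The table gives the order of $\log n$ at a small constant accuracy. The condition number is bounded and logarithmic factors are omitted.

| Class | Metric | Stopping level $v$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Smooth, strongly log-concave | $\mathcal W_2$ | $d^{-1/3}$ | $d^{1/3}$ | $d^{1/3}$ |
| Smooth, strongly log-concave | TV | $d^{-1/2}$ | $d^{1/2}$ | $d^{1/2}$ |
| Log-concave | $\mathcal W_2$ | $d^{-2/3}$ | $d^{5/6}$ | $d^{1/3}$ |

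The exponents come from one trade-off. Under Assumption 1, learning $q_v$ costs $\log n\approx1/v$. Removing the remaining noise in one step costs $v^{3/2}\sqrt d$ in $\mathcal W_2$ and $v\sqrt d$ in total variation. Under Assumption 2, learning $q_v$ costs $\log n\approx\sqrt{d/v}$, and leaving the noise in place costs about $v^{3/4}\sqrt d$.

### 3.4 Discussions

*Does the model generalize?* It must. By (4.7) below, a distribution supported on at most $e^{d/2}$ points is at $\mathcal W_2$ distance at least $\sqrt d/10$ from every member of $\mathcal S_{d,2}$. The model reaches constant error while the empirical distribution still has error of the trivial order.

*Can the score accuracy assumed in convergence theorems be achieved from polynomially many samples?* Not uniformly over Assumption 1. Any training procedure and sampler together form an estimator. The lower bounds therefore apply to every architecture, forward process and discretization.

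*What is sharp?* Theorem 1 determines $\log n$ up to powers of $\log d$ when $\kappa$ is bounded. We do not claim that the dependence on $\kappa$ is optimal. For $\mathcal C_d$, the optimal exponent lies between $1/3$ and $5/6$, and we do not determine it.

## 4. Analysis: Proofs of the Main Results

### 4.1 Proof of the Upper Bounds

Fix $\ell=\lceil50\log d\rceil$. Given the fitted denoisers, put $e_i^2=\int|\hat m_i-m_{v_i}|^2q_{v_i}$. The first proposition controls the training and discretization errors.

**Proposition 4.** *Suppose that either (a) $p_0\in\mathcal S_{d,\kappa}$ and $k=\lceil24\ell^2/v\rceil$, or (b) $p_0$ is log-concave and supported in $\{|x|\le R\}$, and $k=\lceil C\ell\sqrt{d/v}\rceil$. If $n\ge d^{2k}$, then*

$$\max_i\mathbb Ee_i^2\le Cd^{-38},\qquad \mathbb E\,\mathrm{KL}(q_v\|\hat q)\le d^{-25}.$$

The next two control the error from stopping at level $v$.

**Proposition 5.** *Let $p_0\in\mathcal S_{d,\kappa}$, and let $p^y$ be the law of $X$ given $Y_v=y$. Then the law of $\frac12(Y_v+m_v(Y_v))$ is within $\frac32\kappa v^{3/2}\sqrt d$ of $p_0$ in $\mathcal W_2$. Moreover, for every $y$,*

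$$\mathrm{KL}\big(p^y\,\|\,\mathcal N(m_v(y),vI)\big)\le\tfrac12\kappa^2v^2d.$$

**Proposition 6.** *If $p_0$ is log-concave, $I\preceq\operatorname{Cov}(X)\preceq2I$ and $v\le1$, then*

$$\mathcal W_2(q_v,p_0)\le Cv^{3/4}\sqrt{d\log d}+d^{-2}.$$

The improvement over the obvious bound $\sqrt{vd}$ is what makes Theorem 2 subexponential.

#### 4.1.1 Completing the Proof of the Upper Bounds

If two laws have fourth moments at most $Cd^4$, a maximal coupling and the Cauchy–Schwarz inequality give

$$\mathcal W_2\le Cd\cdot\mathrm{TV}^{1/4}. \tag{4.1}$$

We have $|\hat m_i|\le3d$. Also, $\hat Y$ is an average of vectors of norm at most $3d$, plus an $\mathcal N(0,vI)$ vector. The moment condition therefore holds for all the laws compared below.

*Theorem 1(i).* Take $v=(\epsilon/(3\kappa\sqrt d))^{2/3}$, and take $k$ and $n=d^{2k}$ as in Proposition 4(a). Let $\hat T(y)=\frac12(y+\hat m_K(y))$. By (4.1) and the inequalities of Pinsker and Jensen,

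$$\mathbb E\,\mathcal W_2(\hat T_\#\hat q,\hat T_\#q_v)\le Cd^{1-25/8}\le Cd^{-2}.$$

Replacing $\hat m_K$ by $m_v$ moves $\hat T_\#q_v$ by at most $e_K/2$. Proposition 5 now bounds the risk by $\epsilon/2+Cd^{-2}\le\epsilon$. Finally, $\log n\le Cv^{-1}\log^3d$.

*Theorem 1(ii).* Take $v=\epsilon/(\kappa\sqrt d)$, with $k$ and $n$ chosen in the same way. Since $p^y$ has mean $m_v(y)$, the chain rule for relative entropy gives

$$\mathrm{KL}(p_0\|\hat p)\le\mathrm{KL}(q_v\|\hat q)+\tfrac12\kappa^2v^2d+\frac{e_K^2}{2v}.$$

The expectation of the right side is at most $\epsilon^2$. Pinsker's inequality gives the claim.

*Theorem 2.* Take $v=c(\epsilon^2/(d\log d))^{2/3}$, and take $k$ and $n=d^{2k}$ as in Proposition 4(b). Then $\log n\le Cd^{5/6}\epsilon^{-2/3}\log^{7/3}d$. We use $3n$ samples.

Let $\mu,\Sigma$ be the mean and covariance of $p_0$, and let $\hat\mu,\hat\Sigma$ be their empirical versions from the first $n$ samples. Standardized one-dimensional log-concave laws have bounded fourth moments. So by Chebyshev's inequality, except with probability $Cd^2/n$,

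$$\tfrac34\Sigma\preceq\hat\Sigma\preceq\tfrac32\Sigma,\qquad |\Sigma^{-1/2}(\hat\mu-\mu)|\le\tfrac12.$$

On this event the map $x\mapsto(\frac23\hat\Sigma)^{-1/2}(x-\hat\mu)$ has a 1-Lipschitz inverse. It sends $p_0$ to a log-concave law $p_0'$ with covariance between $I$ and $2I$ and mean of norm at most one.

We use the theorem of Klartag (2023): every log-concave law on $\mathbb R^d$ has Poincaré constant

$$C_{\rm P}\le C\log d\cdot\|\operatorname{Cov}\|_{\rm op}. \tag{4.2}$$

The resulting exponential concentration gives $p_0'(|x|>R)\le Ce^{-c\sqrt{d/\log d}}$.

Transform the remaining $2n$ samples, and train on the first $n$ that lie in $\{|x|\le R\}$. If there are fewer than $n$, which has probability at most $C/n$, set $\hat Y=0$. The retained points are independent samples from $p_0'$ conditioned on the ball, which is log-concave.

Proposition 4(b), the tail bound and (4.1) show that $\hat q$ is within $Cd^{-2}$ of $p_0'*\mathcal N(0,vI)$ in expected $\mathcal W_2$ distance. By Proposition 6, it is within $\epsilon/2+Cd^{-2}$ of $p_0'$ if $c$ is small. Output the image of $\hat Y$ under the inverse map.

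It remains to account for the exceptional events. The $\mathcal W_2$ error is always at most $|\hat\mu-\mu|+\sqrt d+Cd\|\hat\Sigma\|_{\rm op}^{1/2}$, which has second moment at most $Cd^3$. These events therefore add at most $C(d^5/n)^{1/2}\le d^{-2}$ to the risk. ∎

#### 4.1.2 Proof of Proposition 4

We use Theorem 11.3 of Györfi et al. (2002). Suppose a scalar response is bounded by $R$ and has regression function $\bar m$. The least squares fit over an $N$-dimensional linear space, clipped to $[-R,R]$, then satisfies

$$\mathbb E\|\hat m-\bar m\|^2\le CR^2\,\frac{N(1+\log n)}n+8\inf_P\|P-\bar m\|^2.$$

The norms are in $L_2$ of the design distribution, which is arbitrary.

Apply this to each coordinate of (2.3). The regression function is $\mathbb E[[X]_R\mid Y_{v_i}]$. It equals $m_{v_i}$ in case (b). In case (a), its squared distance from $m_{v_i}$ is at most $\mathbb E[|X|^2;|X|>R]\le Cde^{-d}$, by (3.1).

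Since $v\le v_i\le K$, Proposition 3 applies at each level. Using $4^{-\ell}\le d^{-69}$, we obtain

$$\mathbb Ee_i^2\le C\Big(\frac{d^2(d+1)^k\log n}{n}+4^{-\ell}Kd+de^{-d}\Big)\le Cd^{-38}.$$

Now fix the fitted denoisers. Let $\Theta_\tau=\tau Y_{1/\tau}$, with $\Theta_0=0$. By time inversion, this process is $\tau X$ plus an independent Brownian motion. In its own filtration it solves

$$d\Theta_\tau=M_\tau\,d\tau+dW_\tau,\qquad M_\tau=\mathbb E[X\mid\Theta_\tau],$$

where $W$ is a Brownian motion and $M$ is a martingale.

The recursion (2.4) replaces the drift on $[i\eta,(i+1)\eta]$ by $\hat m_i(v_i\Theta_{i\eta})$, and by zero when $i=0$. Girsanov's theorem and the orthogonality of martingale increments give

$$\mathrm{KL}(q_v\|\hat q)\le\frac\eta2\Big(|M_0|^2+\sum_{i=0}^{K-1}\mathbb E|M_{(i+1)\eta}-M_{i\eta}|^2+\sum_{i=1}^{K-1}e_i^2\Big)\le\frac\eta2\Big(\mathbb E|X|^2+\sum_{i=1}^{K-1}e_i^2\Big).$$

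Here $\eta\le d^{-27}$, $K\eta\le d^3$ and $\mathbb E|X|^2\le9d$. Taking expectations proves the claim. ∎

#### 4.1.3 Proof of Proposition 5

We have $\nabla U_u(y)=\mathbb E[\nabla V(X)\mid Y_u=y]$. Along the probability flow, it follows that

$$\|\nabla U_u(y_u)-\nabla V(y_u)\|_{L_2}\le\kappa\|X-Y_u\|_{L_2}=\kappa\sqrt{ud}.$$

By (2.2), also $\|\nabla V(y_u)-\nabla V(y_v)\|_{L_2}\le\kappa\sqrt{vd}$. Therefore $\|\nabla U_u(y_u)-\nabla U_v(y_v)\|_{L_2}\le3\kappa\sqrt{vd}$ for $u\le v$. The first claim follows from

$$\tfrac12\big(y_v+m_v(y_v)\big)-y_0=\frac12\int_0^v\big(\nabla U_u(y_u)-\nabla U_v(y_v)\big)\,du.$$

For the second, the logarithm of the density ratio of $p^y$ to $\mathcal N(m_v(y),vI)$ has gradient $\int\nabla V\,dp^y-\nabla V(x)$. Apply the Gaussian log-Sobolev inequality, and then the Poincaré inequality for $p^y$:

$$\mathrm{KL}\le\frac v2\sum_{a=1}^d\operatorname{Var}_{p^y}(\partial_aV)\le\frac{v^2}2\int|\nabla^2V|^2dp^y\le\frac{\kappa^2v^2d}2.\qquad∎$$

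#### 4.1.4 Proof of Proposition 6

The following lemma is proved in Appendix A.1.

**Lemma 7.** *Let $Y^*$ be log-concave with $I\preceq\operatorname{Cov}(Y^*)\preceq3I$, and independent of $Z$. Let $T=C\log^2d$ with $C$ sufficiently large. Then $\operatorname{Cov}(Y^*\mid Y^*+\sqrt TZ)\succeq\frac12I$ with probability at least $1-d^{-5}$.*

Fix $0<u\le1$, and write $U=U_u$ and $Y=X+\sqrt uZ$. Let $Y^*\sim q_u$ be independent of $(X,Z)$. Let $m^*(y)$ and $\Sigma^*(y)$ be the conditional mean and covariance of $Y^*$ given $Y^*+\sqrt TZ=y$. Put $N=m^*(Y^*+\sqrt TZ)$, with the same $Z$ as in $Y$.

The function $U$ is convex. By Jensen's inequality,

$$\mathbb E\langle\nabla U(Y),N-Y\rangle\le\mathbb EU(N)-\mathbb EU(Y)\le\mathbb EU(Y^*)-\mathbb EU(Y)=0.$$

Integration by parts gives $\mathbb E\langle\nabla U(Y),Y\rangle=d$. Hence $\mathbb E\langle\nabla U(Y),N\rangle\le d$.

We now bound the same quantity from below. It equals $\mathbb E\langle a(Z),b(Z)\rangle$, where

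$$a(z)=\mathbb E\nabla U(X+\sqrt uz),\qquad b(z)=\mathbb E\,m^*(Y^*+\sqrt Tz).$$

Note that $\mathbb Ea(Z)=0$. Let $Z_r=rZ+\sqrt{1-r^2}Z'$ with a fresh Gaussian $Z'$. The Gaussian covariance identity gives

$$\mathbb E\langle a(Z),b(Z)\rangle=\int_0^1\mathbb E\langle\nabla a(Z),\nabla b(Z_r)\rangle\,dr=\sqrt{\frac uT}\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2U(Y)\,\Sigma^*(Y^*+\sqrt TZ_r)\big)\,dr.$$

Both matrices are positive semidefinite, and $\operatorname{tr}\nabla^2U\le d/u$. By Lemma 7, the last integrand is at least $\frac12(J(u)-d^{-4}/u)$. Combining the two bounds,

$$J(u)\le\frac{Cd\log d}{\sqrt u}+\frac{d^{-4}}u.$$

Substituting this into (2.2) proves the proposition. ∎

### 4.2 Proof of Proposition 3

We argue by duality. A function orthogonal to $\mathcal P_k$ is almost erased by a little extra noise. The denoiser, on the other hand, has an almost unbiased estimator from the noisier observation. The two must therefore be nearly orthogonal.

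The first lemma is proved in Appendix A.2.

**Lemma 8.** *Let $p_0$ be log-concave and let $F$ be a coordinate of $m_v$. Then $|\nabla^jF(y)|\le j!\,v^{(1-j)/2}$ for all $j\ge1$ and all $y$.*

**Lemma 9.** *Let $G\in L_2(q_v)$ have norm one and be orthogonal to $\mathcal P_k$. Put $G_t(y)=\mathbb E[G(Y_v)\mid Y_{v+t}=y]$ and $D(t)=\int G_t^2\,q_{v+t}$.*

*(a) If $p_0$ is 1-strongly log-concave, then $D(t)\le\big(1+\frac t{1+v}\big)^{-(k+1)}$.*

*(b) If $p_0$ is log-concave and supported in a ball of radius $R$, then $D(t)\le e^{-kt/T}$ for $t\le T$, where $T=e^3\max\{(8R^2+4vd)/k,\ 8v\}$.*

#### 4.2.1 Completing the Proof of Proposition 3

Put $t=v/(4\ell)$. Under either hypothesis on $k$, Lemma 9 gives $D(t)\le4^{-\ell}$ for every admissible $G$.

Define the Hermite tensors by $e^{\langle\xi,z\rangle-|\xi|^2/2}=\sum_j\langle H_j(z),\xi^{\otimes j}\rangle/j!$. Different degrees are orthogonal under the Gaussian law. For a symmetric $j$-tensor $A$,

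$$\mathbb E\langle H_j(Z),A\rangle^2=j!\,|A|^2,\qquad \partial_b\langle H_j,A\rangle=j\langle H_{j-1},A_b\rangle,$$

where $A_b$ is $A$ with one index fixed to $b$.

Let $F$ be the $a$-th coordinate of $m_v$, and define

$$\Phi(y,y')=\sum_{j=0}^{\ell-1}\frac{t^{j/2}}{j!}\Big\langle\nabla^jF(y),\,H_j\Big(\frac{y'-y}{\sqrt t}\Big)\Big\rangle.$$

Write $Y=Y_v$, $Y'=Y_{v+t}$ and $\Phi=\Phi(Y,Y')$. The vector $(Y'-Y)/\sqrt t$ is standard Gaussian and independent of $Y$. By Lemma 8,

$$\mathbb E[\Phi\mid Y]=F(Y),\qquad \mathbb E\Phi^2\le\mathbb EF(Y)^2+v\sum_{j=1}^{\ell-1}\frac{j!}{(4\ell)^j}\le\mathbb EX_a^2+v. \tag{4.3}$$

When we differentiate $\Phi$ in $y$ with $y'$ fixed, the sum telescopes:

$$\partial_{y_b}\Phi(y,y')=\frac{t^{(\ell-1)/2}}{(\ell-1)!}\Big\langle\nabla^{\ell-1}\partial_bF(y),\,H_{\ell-1}\Big(\frac{y'-y}{\sqrt t}\Big)\Big\rangle.$$

Since $q_v$ is log-concave, the law of $Y$ given $Y'$ has Poincaré constant at most $t$. With $\bar\Phi=\mathbb E[\Phi\mid Y']$, we obtain

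$$\mathbb E(\Phi-\bar\Phi)^2\le t\,\mathbb E|\nabla_y\Phi|^2=\frac{t^\ell\,\mathbb E|\nabla^\ell F(Y)|^2}{(\ell-1)!}\le\frac{v\,\ell\cdot\ell!}{(4\ell)^\ell}\le v\,4^{-\ell}. \tag{4.4}$$

Let $G$ be a unit vector in $L_2(q_v)$ orthogonal to $\mathcal P_k$. By (4.3) and (4.4),

$$\mathbb E[G(Y)F(Y)]=\mathbb E[G(Y)(\Phi-\bar\Phi)]+\mathbb E[G_t(Y')\bar\Phi]\le2^{-\ell}\sqrt v+2^{-\ell}\sqrt{\mathbb EX_a^2+v}.$$

The supremum of the left side over $G$ is the distance from $F$ to $\mathcal P_k$. Squaring and summing over $a$ proves the proposition. ∎

#### 4.2.2 Proof of Lemma 9

Bounded functions minus their projections onto $\mathcal P_k$ are dense in $\mathcal P_k^\perp$, and conditional expectation is a contraction. We may therefore assume that $G$ has polynomial growth.

The law of $Y_v$ given $Y_{v+t}=y$ is strongly log-concave, and its mean is Lipschitz in $y$. So $G_t$ and its derivatives, which are combinations of moments under this law, grow polynomially in $y$, locally uniformly in $t>0$. This justifies the differentiations and integrations by parts below. We have $D(t)\le1$, and $D(t)>0$ because Gaussian convolution is injective.

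**Monotonicity.** Write $q=q_{v+t}$, $U=U_{v+t}$, and

$$\mathcal B=\partial_t-\tfrac12\Delta+\nabla U\cdot\nabla,\qquad \mathcal A=\Delta-\nabla U\cdot\nabla.$$

Both $q$ and $G_tq$ solve the heat equation. Hence $\mathcal BG_t=0$, and $\frac d{dt}\int h\,q=\int(\mathcal Bh)\,q$ for smooth $h$ whose derivatives grow polynomially. Direct calculation gives

$$\mathcal B(G_t^2)=-|\nabla G_t|^2,\qquad \mathcal B|\nabla G_t|^2=-|\nabla^2G_t|^2-2\langle\nabla G_t,\nabla^2U\,\nabla G_t\rangle.$$

Let $E(t)=\int|\nabla G_t|^2q$, so that $D'=-E$. Bochner's identity and the Cauchy–Schwarz inequality give

$$\int\big(|\nabla^2G_t|^2+\langle\nabla G_t,\nabla^2U\,\nabla G_t\rangle\big)q=\int(\mathcal AG_t)^2q\ge\frac{E^2}D.$$

By (2.1), it follows that $E'\le-E^2/D-\frac{\alpha}{1+\alpha(v+t)}E$, where $\alpha=1$ in (a) and $\alpha=0$ in (b). Thus $\rho=E/D=-(\log D)'$ satisfies

$$\rho'\le-\frac{\alpha}{1+\alpha(v+t)}\,\rho. \tag{4.5}$$

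**Large noise.** Translate so that $\mathbb EY_v=0$. Let $\gamma_T$ be the density of $\mathcal N(0,TI)$, and let $Y,\tilde Y$ be independent copies of $Y_v$. Jensen's inequality gives $q_{v+T}\ge\gamma_T\,e^{-\mathbb E|Y|^2/(2T)}$. Also,

$$\int\frac{\gamma_T(y-w)\gamma_T(y-\tilde w)}{\gamma_T(y)}\,dy=e^{\langle w,\tilde w\rangle/T}.$$

Since $G_Tq_{v+T}=(Gq_v)*\gamma_T$, we conclude that

$$D(T)\le e^{\mathbb E|Y|^2/(2T)}\,\mathbb E\big[G(Y)G(\tilde Y)e^{\langle Y,\tilde Y\rangle/T}\big].$$

Expand the exponential. The terms of degree at most $k$ vanish by orthogonality, and the term of degree $j$ is at most $\mathbb E|Y|^{2j}/(j!\,T^j)$ in absolute value. Therefore, for $0<S\le T$,

$$D(T)\le e^{\mathbb E|Y|^2/(2T)}\,(S/T)^{k+1}\,\mathbb Ee^{|Y|^2/S}. \tag{4.6}$$

**Case (a).** The last expectation in (4.6) is finite for large $S$, so $D(T)=\mathcal O(T^{-k-1})$ as $T\to\infty$. The implied constant may depend on $d$.

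By (4.5), $(1+v+t)\rho(t)$ is nonincreasing. If it ever took a value $r<k+1$, then $D(T)$ would be bounded below by a positive multiple of $T^{-r}$ for large $T$, a contradiction. Hence $\rho(t)\ge(k+1)/(1+v+t)$ for all $t>0$. Integrating proves (a).

**Case (b).** Let $b=8R^2+4vd$ and $S=\max\{b/k,8v\}$, so that $T=e^3S$. After centering, $|Y|^2\le8R^2+2v|Z|^2$. Hence $\mathbb E|Y|^2\le b$, and

$$\mathbb Ee^{|Y|^2/S}\le e^{8R^2/S}(1-4v/S)^{-d/2}\le e^{b/S}\le e^k.$$

Now (4.6) gives $D(T)\le e^{k}e^{-3k}e^k=e^{-k}$. By (4.5), $\log D$ is convex. Since $D\le1$, this proves (b). ∎

### 4.3 Proof of the Lower Bounds

It suffices to treat $\kappa=2$. We perturb a Gaussian potential by a random field. The resulting distribution is correlated with the field, and we show that no estimator with few samples can be.

**The random target.** Fix $r$ with $\log^{5/4}d\le r\le d$. Let $\zeta$ be a centered Gaussian field on $\mathbb R^d$ with covariance $e^{-r|x-y|^2/d}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[\frac1{50},4]$ and vanishes outside $[\frac1{100},5]$. Put $\phi(x)=\chi(|x|^2/d)\zeta(x)$. Its covariance $\Gamma$ satisfies $0\le\Gamma(x,y)\le e^{-r|x-y|^2/d}$.

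The next lemma is proved in Appendix A.3.

**Lemma 10.** *We have $\mathbb E\sup|\phi|^2\le Cd\log d$. For an absolute constant $C_1\ge1$, the event*

$$\mathcal E=\Big\{\sup|\nabla\phi|\le C_1\sqrt{r\log d},\ \ \sup\|\nabla^2\phi\|_{\rm op}\le C_1r\sqrt{(\log d)/d}\Big\}$$

*has probability at least $1-3e^{-d}$.*

Let $\gamma=\mathcal N(0,\frac23I)$, and define

$$\lambda=\frac{\sqrt d}{2C_1r\sqrt{\log d}},\qquad p_\phi\propto e^{\lambda\phi}\gamma.$$

Then $\lambda\ge1/d$, and $p_\phi\in\mathcal S_{d,2}$ on $\mathcal E$.

Every $\nu\in\mathcal S_{d,2}$ has density at most $\pi^{-d/2}$. A ball of radius $\sqrt{d/50}$ has volume at most $(2\pi e/50)^{d/2}$. Consequently, for every $x$,

$$\nu\big(B(x,\sqrt{d/50})\big)\le e^{-d},\qquad\text{and so}\qquad \iint\Gamma\,d\nu\,d\nu\le\omega:=2e^{-r/50}. \tag{4.7}$$

Together with (3.1), the first bound also gives $\int\Gamma(x,x)\,d\nu\ge1-2e^{-d/2}$.

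**The target is correlated with the field.** Gaussian integration by parts in $\phi$ gives

$$\mathbb E\int\phi\,dp_\phi=\lambda\,\mathbb E\Big[\int\Gamma(x,x)\,dp_\phi-\iint\Gamma\,dp_\phi\,dp_\phi\Big]\ge\frac{3\lambda}4. \tag{4.8}$$

Indeed, the bracket always lies in $[-1,1]$, and on $\mathcal E$ it is at least $1-2e^{-d/2}-\omega$.

**The estimator is not.** Suppose that an estimator with $n\le e^{r/100}$ samples has risk at most $\epsilon$ on $\mathcal S_{d,2}$, in one of the two metrics. Replace its output by an $\epsilon$-approximate nearest point in a fixed countable dense subset of $\mathcal S_{d,2}$. The new estimator $\tilde p$ takes values in $\mathcal S_{d,2}$ and has risk at most $3\epsilon$. Run it on samples from $p_\phi$.

Let $\psi:\mathbb R\to\mathbb R$ be odd and 1-Lipschitz. For fixed $\nu\in\mathcal S_{d,2}$, the variable $\int\psi(\phi)\,d\nu$ has mean zero by symmetry. If $h$ lies in the Cameron–Martin space $\mathcal H$ of $\phi$, then shifting $\phi$ by $h$ changes this variable by at most

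$$\int|h|\,d\nu=\Big\langle h,\int\operatorname{sgn}h(x)\,\Gamma(x,\cdot)\,\nu(dx)\Big\rangle_{\mathcal H}\le\sqrt\omega\,\|h\|_{\mathcal H}.$$

The inequality uses $\Gamma\ge0$ and (4.7). By Gaussian concentration, the variable is sub-Gaussian with variance proxy $\omega$.

The mutual information between the field and the estimator satisfies

$$I(\phi;\tilde p)\le n\,\mathbb E\,\mathrm{KL}(p_\phi\|\gamma)\le2n\lambda\,\mathbb E\sup|\phi|\le Cnd.$$

The Donsker–Varadhan inequality, in the form used by Xu and Raginsky (2017), therefore gives

$$\mathbb E\int\psi(\phi)\,d\tilde p\le\sqrt{2\omega\,I(\phi;\tilde p)}\le C\sqrt d\,e^{-r/200}\le\frac\lambda8.$$

Lemma 10 gives $2\,\mathbb E[\sup|\phi|;\mathcal E^c]\le\lambda/8$. Combining these bounds with (4.8),

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int\psi(\phi)\,d(p_\phi-\tilde p)\Big]\ge\frac\lambda2-\mathbb E\int|\phi-\psi(\phi)|\,dp_\phi. \tag{4.9}$$

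**The Wasserstein distance.** Let $\psi$ be the identity. On $\mathcal E$ the field is Lipschitz, so the left side of (4.9) is at most $3\epsilon C_1\sqrt{r\log d}$. Hence

$$\epsilon\ge\frac{\sqrt d}{12C_1^2\,r^{3/2}\log d}.$$

This is false for $r=c(\sqrt d/(\epsilon\log d))^{2/3}$ with $c$ small. That value of $r$ lies in $[\log^{5/4}d,\,d]$ throughout the stated range of $\epsilon$. Thus $n>e^{r/100}$, which proves the lower bound in (i).

**Total variation.** Choose $r$ so that $\lambda=100\epsilon\sqrt{\log(1/\epsilon)}$. For $d^{-1/2}\le\epsilon\le\epsilon_0$, we have $\lambda\le1$ and $c\sqrt d/(\epsilon\log d)\le r\le d$. Let $\psi$ clip to $[-\Lambda,\Lambda]$, where $\Lambda=4\sqrt{\log(1/\epsilon)}$.

By Jensen's inequality, $dp_\phi/d\gamma\le e^{\lambda(\phi-\int\phi\,d\gamma)}$. At each point, the exponent is a centered Gaussian of variance at most $4$. Also $\mathbb P(|\phi(x)|>\Lambda)\le2\epsilon^8$. Hölder's inequality therefore gives

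$$\mathbb E\int|\phi-\psi(\phi)|\,dp_\phi\le C\epsilon^4\le\lambda/4.$$

So the right side of (4.9) is at least $\lambda/4$. The left side is at most $2\Lambda\cdot3\epsilon=0.24\lambda$. This contradiction proves the lower bound in (ii). ∎

## 5. Conclusion and Future Work

For smooth strongly log-concave data, the logarithm of the sample size needed for constant accuracy grows like $d^{1/3}$ in $\mathcal W_2$ and like $d^{1/2}$ in total variation. A score-based model trained by least squares attains both exponents. In $\mathcal W_2$, the sample complexity remains subexponential under log-concavity alone.

The optimal exponent for general log-concave distributions and the optimal dependence on $\kappa$ remain open. Our estimator uses polynomial features and our constants are large. It would be useful to know whether neural networks trained by gradient descent achieve the same exponents.

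## Appendix A. Additional Technical Proofs

### A.1 Proof of Lemma 7

Let $\nu_\tau$ be the law of $Y^*$ given $\tau Y^*+B_\tau$, where $B$ is an independent Brownian motion. This law is log-concave. Let $\Sigma_\tau$ be its covariance, so that the matrix in the lemma has the law of $\Sigma_{1/T}$.

Write $\bar x$ for $x$ minus the mean of $\nu_\tau$. The covariance equation of stochastic localization is

$$d\Sigma_\tau=\sum_{i=1}^dQ_i\,dW^i_\tau-\Sigma_\tau^2\,d\tau,\qquad Q_i=\int\bar x_i\,\bar x\bar x^\top d\nu_\tau.$$

For a unit vector $e$, let $\Xi=\int\langle e,\bar x\rangle\bar x\bar x^\top d\nu_\tau$. Then $e^\top(\sum_iQ_i^2)e=|\Xi|^2$. The Cauchy–Schwarz and Poincaré inequalities give

$$|\Xi|^2=\operatorname{Cov}_{\nu_\tau}\big(\langle e,\bar x\rangle,\ \bar x^\top\Xi\bar x\big)\le2\sqrt{C_{\rm P}(\nu_\tau)}\,\|\Sigma_\tau\|_{\rm op}\,|\Xi|.$$

Stop the process when $\|\Sigma_\tau-\Sigma_0\|_{\rm op}$ first reaches $1/2$. Until then $\|\Sigma_\tau\|_{\rm op}\le4$, so (4.2) gives $\sum_iQ_i^2\preceq\beta I$ with $\beta=C\log d$.

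Let $N_\tau$ be the stopped martingale part of $\Sigma_\tau-\Sigma_0$. For symmetric matrices, the second derivative of $\operatorname{tr}e^{N}$ in direction $Q$ is at most $\operatorname{tr}(e^NQ^2)$. By Itô's formula, $e^{-s^2\beta\tau/2}\operatorname{tr}e^{sN_\tau}$ is a supermartingale for every real $s$. The maximal inequality with $s=\pm T/(4\beta)$ gives

$$\mathbb P\Big(\sup_{\tau\le1/T}\|N_\tau\|_{\rm op}\ge\tfrac14\Big)\le2d\,e^{-T/(32\beta)}\le d^{-5}.$$

The drift contributes at most $16/T<1/4$. Outside this event, the process is therefore not stopped by time $1/T$, and $\Sigma_{1/T}\succeq\frac12I$. ∎

### A.2 Proof of Lemma 8

Let $\nu$ be the law of $X$ given $Y_v=y$. Its Poincaré constant is at most $v$. Define its Appell tensors by

$$\frac{e^{\langle\xi,x\rangle}}{\int e^{\langle\xi,x'\rangle}\nu(dx')}=\sum_{j\ge0}\frac{\langle P_j(x),\xi^{\otimes j}\rangle}{j!}.$$

Integrating in $x$ gives $\int P_j\,d\nu=0$ for $j\ge1$. Differentiating in $x$ gives $\partial_b\langle P_j,A\rangle=j\langle P_{j-1},A_b\rangle$ for symmetric $A$. By the Poincaré inequality and induction from $P_0=1$,

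$$\int\langle P_j,A\rangle^2d\nu\le vj^2\sum_b\int\langle P_{j-1},A_b\rangle^2d\nu\le(j!)^2v^j|A|^2.$$

Replacing $y$ by $y+v\xi$ tilts $\nu$ by $e^{\langle\xi,x\rangle}$. So if $F$ is the $a$-th coordinate of $m_v$,

$$v^j\langle\nabla^jF(y),A\rangle=\operatorname{Cov}_\nu\big(x_a,\langle P_j,A\rangle\big)\le\sqrt v\cdot j!\,v^{j/2}|A|.$$

Taking $A=\nabla^jF(y)$ proves the lemma. ∎

### A.3 Proof of Lemma 10

Write $\zeta(x)=\zeta_0(x\sqrt{r/d})$. The field $\zeta_0$ has covariance $e^{-|x-y|^2}$, spectral measure $\mathcal N(0,2I)$ and smooth sample paths.

For $j\in\{0,1,2\}$, consider the Gaussian process $(x,e)\mapsto\partial_e^j\zeta_0(x)$, indexed by $|x|\le3\sqrt d$ and $|e|=1$. By the spectral representation, its variance is at most $C$, and its increments have $L_2$ norm at most $C(|x-x'|+|e-e'|)$. The index set has covering number at most $(Cd/s)^{2d}$ at each scale $s\le1$.

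Dudley's inequality bounds the expected supremum of its absolute value by $C\sqrt{d\log d}$. The Borell–TIS inequality gives the corresponding second-moment bound. It also shows that, with probability at least $1-3e^{-d}$,

$$\sup_{|x|\le3\sqrt d}\|\nabla^j\zeta(x)\|_{\rm op}\le C\sqrt{d\log d}\,(r/d)^{j/2},\qquad j=0,1,2.$$

The cutoff $\chi(|x|^2/d)$ is supported in this ball, and its $j$-th derivative has operator norm at most $Cd^{-j/2}$. The product rule gives the stated bounds for $\phi$. ∎
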